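# When Does Bijectivity Tighten Counterfactual Bounds for Learned SCMs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Structural Causal Models (DSCMs) are often built to be bijective in their exogenous variables. For multi-dimensional outcomes this does not identify counterfactuals. We ask whether it at least makes them less ambiguous. Consider a $d$-dimensional outcome with $m$ continuous parents, and bound the slope of the individual response for all but a small fraction of units. We prove that bijectivity then tightens counterfactual bounds **if and only if $m\ge d$**. If $m<d$, a normalizing flow that fits the data exactly can imitate any continuous mechanism for almost all units, with an arbitrarily small increase in slopes. No sharp bound changes, and neither does the worst-case counterfactual error. If $m\ge d$, every distribution generated by a flow has a query whose nearly vacuous bounds become nearly a point under bijectivity.

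**Keywords:** Counterfactual Inference, Partial Identification, Bijective Generation Mechanisms, Normalizing Flows

## 1 Introduction

A counterfactual query concerns the response of one unit to treatments that it did not receive. Data reveal only the distribution of responses to each treatment, so a learned model needs inductive biases to answer it.

Nasr-Esfahany and Kıcıman (2023) propose a two-step method for judging such biases. One model is fitted to the data. A second model, with the same biases and the same fit, is trained to disagree with it as much as possible. The biases they discuss include smoothness and bijectivity. Their experiment with one parent and a two-dimensional outcome enforces bijectivity through an inference network and still finds a large disagreement. Would it have been any larger without bijectivity?

Existing theory separates scalar outcomes, where continuous bijective mechanisms are identifiable, from multi-dimensional ones, where they are not. We show that the answer to our question depends instead on how the dimension of the outcome compares with the *number of parents*.

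With at least as many parents as outcome dimensions, bijectivity can remove almost all the ambiguity of a query (Section 5.2). With fewer parents it removes none, even if it is strengthened to smooth invertibility (Section 5.3). Section 6 draws the consequences for the two-step method and gives an example in which its squared error changes exactly at this threshold.

## 2 Background

**Notation:** The parents $T$ take values in $\mathcal T=[-1,1]^m$, with $m\ge1$, and $Y$ takes values in $\mathbb R^d$. Distances in $\mathcal T$ are $\ell^1$, and $|\cdot|$ is the Euclidean norm. For a family of maps $F_t$, the derivative in $t_j$ is $\partial_jF$, and the Jacobian at fixed $t$ is $DF_t$. Smooth means $C^\infty$.

### 2.1 Generation Mechanisms

We study one node of a Markovian SCM. A *mechanism* is a Borel map $f(u,t)$, continuous in $t$, together with an exogenous variable $U$ independent of $T$. The variable $U$ may take values in any standard Borel space. The mechanism *fits* the data if $Y_t=f(U,t)$ has the observed conditional density $p_t$ for every $t$.

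A unit's *response surface* is $g=f(U,\cdot)$. Its *slope* is
$$\operatorname{Lip}(g)=\sup_{t\ne t'}\frac{|g(t)-g(t')|}{\|t-t'\|_1}\in[0,\infty].$$
For smooth $g$ this equals $\max_{j,t}|\partial_jg(t)|$, the largest marginal effect of any parent.

### 2.2 Inductive Biases

A mechanism is *invertible* if, for each $t$, the variable $U$ is almost surely a Borel function of $Y_t$. This is what a perfect inference network certifies. It is a *flow* if $U\sim\mathcal N(0,I_d)$, $f$ is smooth, and every $f(\cdot,t)$ is a diffeomorphism of $\mathbb R^d$. Bijectivity lies between these two notions.

For $L>0$ and $0<\delta<1$, let $\mathcal M(L,\delta)$ be the class of mechanisms that fit the data and satisfy
$$\mathbb P\big(\operatorname{Lip}(g)<L\big)>1-\delta .$$
Let $\mathcal I(L,\delta)$ consist of its invertible members, and $\mathcal F(L,\delta)$ of its flows.

We assume throughout that some flow $\Phi_t$ fits the data. It plays the role of the first learned model. For each $\delta$, it belongs to $\mathcal F(L,\delta)$ once $L$ is large. Write $\mathsf N$ for the coordinatewise normal CDF. Then $\Psi_t=\Phi_t\circ\mathsf N^{-1}$ sends the uniform law on $(0,1)^d$ to $p_t$.

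### 2.3 Two Tools

**Borsuk's theorem** (Borsuk, 1933). Let $D:[-1,1]^d\to\mathbb R^d$ be continuous. If its boundary restriction is homotopic to an odd map through nowhere vanishing maps, then $D$ has a zero.

**The loop lemma of convex integration** (Gromov, 1986; Massot et al., 2023, Proposition 3.1). Let $\Pi$ be an open box, $\Omega\subset\Pi\times\mathbb R^d$ an open set with fibers $\Omega_x$, and $\beta,b:\Pi\to\mathbb R^d$ smooth. Suppose that $\beta(x)\in\Omega_x$, and that $b(x)$ lies in the convex hull of the component of $\Omega_x$ containing $\beta(x)$. Then there is a smooth $\gamma(x,s)\in\Omega_x$, of period 1 in $s$, with $\int_0^1\gamma(x,s)\,ds=b(x)$.

## 3 Related Work

Lu et al. (2020) and Nasr-Esfahany and Kıcıman (2023) prove identifiability for monotone scalar mechanisms. The latter also give a rotation counterexample in higher dimensions. Multi-dimensional identification has since been obtained from informative covariates (Nasr-Esfahany et al., 2023) and from optimal transport restrictions (Ribeiro et al., 2025).

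Braun et al. (2026) treat finitely many treatments and $d\ge2$. They show that, without covariates, diffeomorphic mechanisms can make any point the counterfactual of a given observation. Melnychuk et al. (2023) bound scalar counterfactuals through the curvature of level sets, and Kim et al. (2018) derive bounds from smoothness in the treatment. De Lara (2025) describes counterfactual models as processes with prescribed marginals, a view that we use.

The closest mathematical results come from fluid mechanics. Brenier and Gangbo (2003) approximate measure-preserving maps by measure-preserving diffeomorphisms when $d\ge2$. Shnirelman (1994) approximates generalized incompressible flows by smooth ones, together with their action, in what we would call the case $m=1$, $d\ge3$. Ambrosio and Figalli (2009) allow any $d$, but their maps need not be smooth or injective.

Our approximation theorem covers exactly the range $m<d$ and controls the largest slope of each surface. It does not control the action, so it does not contain Shnirelman's theorem. Its construction borrows fine lamination from compensated compactness (Tartar, 1979) and corrugation from Gromov (1986). The inability of trajectories to cross is also a familiar limitation of neural ODEs (Dupont et al., 2019).

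## 4 Motivation

Let $p_t=\mathcal N(0,I_d)$ for all $t$, and let the learned model be $\Phi_t(u)=u$, which predicts no effect. Draw $T$ uniformly from $\partial\mathcal T$ and ask what would have happened under $-T$. The mean squared error of the prediction is
$$\mathbb E|Y_{-T}-Y_T|^2=4d-\mathbb E|Y_T+Y_{-T}|^2. \tag{1}$$

Let $\hat t\in\mathbb R^{m+1}$ be the unit vector in the direction $(t,\,1-\|t\|_\infty)$. Let $\Xi$ be a $d\times(m+1)$ matrix of independent standard Gaussians. The mechanism
$$Y_t=\Xi\,\hat t \tag{2}$$
fits the data and has finite slopes. It satisfies $Y_{-t}=-Y_t$ on $\partial\mathcal T$, so it attains the largest possible error, $4d$.

Can a bijective mechanism be as bad? Take $d=3$. A continuous family of rotations $Y_t=R(t)U$ has error at most 8, because every rotation of $\mathbb R^3$ fixes an axis. We will see that flows nevertheless approach 12 with one or two parents, under a fixed slope assumption. With three parents they cannot.

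The geometric reason is that the graph of a response surface has dimension $m$ in a space of dimension $m+d$. Bijectivity forbids two such graphs to meet. A small perturbation separates two graphs when $m<d$, but need not do so when $m\ge d$. The difficulty for $m<d$ is to separate a whole population of graphs, which fill the space, while preserving their slopes and every density $p_t$.

## 5 The Identifying Power of Bijectivity

**Definition 1** (Counterfactual bounds). A *query* is a quantity $\mathbb E\,q(Y_{t_1},\dots,Y_{t_k})$ with $q$ bounded and continuous. Its *sharp bounds* over a class of mechanisms are its infimum and supremum over that class.

### 5.1 Invertible Generation Mechanisms

For $m\ge d$, let $\mathcal T_0=[-1,1]^d\times\{0\}^{m-d}$, and let $\Sigma\subset\partial\mathcal T$ be its relative boundary. We first show that an invertible mechanism has few units that behave like (2).

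**Lemma 2.** Let $m\ge d$, and let $z:\mathcal T\to\mathbb R^d$ be a random continuous map. Suppose that for each $t$, the variable $z(t)$ has density at most 1 and determines $z$ almost surely. For $c\in\mathbb R^d$ and $\Lambda,\kappa>0$, put
$$E=\{g:\ \operatorname{Lip}(g)\le\Lambda,\ \ |g(t)+g(-t)-2c|\le\kappa\text{ for all }t\in\Sigma\}.$$
Then $\mathbb P(z\in E)^2\le C_d\,\kappa(\kappa+\Lambda)^{d-1}$, where $C_d$ depends only on $d$.

**Proof.** The set $E$ is closed in the uniform norm. Let $E_0$ be the support of the law of $z$ restricted to $E$, and let $z'$ be an independent copy of $z$. We claim that any two members of $E_0$ are within $\kappa$ of each other at some point of $\Sigma$.

Suppose not. Then there are disjoint Borel sets $A,A'\subset E$ of positive probability such that $D=g-g'$ satisfies $|D|>\kappa$ on $\Sigma$ for all $g\in A$ and $g'\in A'$. The even part of $D$ has norm at most $\kappa$ on $\Sigma$. Subtracting it gradually gives a nowhere vanishing homotopy to an odd map.

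By Borsuk's theorem, $D$ vanishes somewhere in $\mathcal T_0$. Hence $|D|\le r$ within distance $r/(2\Lambda)$ of that point. For some $c_0>0$ and all small $r$, it follows that
$$\int_{\mathcal T_0}\frac{\mathbb P(z\in A,\ z'\in A',\ |z(t)-z'(t)|\le r)}{\operatorname{vol}(B_r)}\,dt\ \ge\ c_0, \tag{3}$$
where $B_r\subset\mathbb R^d$ is the ball of radius $r$.

Let $\rho_t,\rho_t'\le1$ be the densities of $z(t)$ restricted to the events $z\in A$ and $z\in A'$. Since $z(t)$ determines $z$, we have $\rho_t\rho_t'=0$ almost everywhere. The integrand in (3) equals $\int\rho_t\cdot(\rho_t'*\mathbf 1_{B_r})/\operatorname{vol}(B_r)$. It is at most 1 and tends to $\int\rho_t\rho'_t=0$ as $r\to0$. Dominated convergence contradicts (3), proving the claim.

Take a $(\kappa/\Lambda)$-net of $\Sigma$ with $O_d((1+\Lambda/\kappa)^{d-1})$ points. If $z,z'\in E_0$, then $|z(t)-z'(t)|\le3\kappa$ at some net point. At each point this has probability $O_d(\kappa^d)$. A union bound finishes the proof. ∎

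### 5.2 Tighter Bounds with At Least as Many Parents as Outcomes

**Theorem 3.** Let $m\ge d$ and $\Phi\in\mathcal F(L,\delta)$. For every $\varepsilon>0$ there is a query with $0\le q\le1$ whose values over $\mathcal M(L,\delta)$ cover $[\varepsilon,1]$, while its values over $\mathcal I(L,\delta)$ lie in $[0,\delta+\varepsilon]$.

**Proof.** We place a small copy of (2) in each cell of a grid. Divide $(0,1)^d$ into cubes of side $r$. Let $\xi$ be uniform on $(0,1)^d$ and independent of $\Xi$, and let $c(\xi)$ be the center of its cube. Define
$$z_r(t)=c(\xi)+r\big(\mathsf N(\Xi\hat t)-\tfrac12\mathbf 1\big),\qquad g_r(t)=\Psi_t(z_r(t)).$$
Each $z_r(t)$ is uniform, so this mechanism fits the data. Moreover, $z_r(t)+z_r(-t)=2c(\xi)$ on $\Sigma$.

As $r\to0$, almost surely $z_r\to\xi$ uniformly and $\operatorname{Lip}(z_r)\to0$. Thus $\limsup\operatorname{Lip}(g_r)$ is at most the slope of $t\mapsto\Psi_t(\xi)$. By Fatou's lemma, the mechanism belongs to $\mathcal M(L,\delta)$ for small $r$. Fix such an $r$.

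For any response surface $g$, write $z(t)=\Psi_t^{-1}(g(t))$. Choose a ball $B$ of $p_0$-probability at least $1-\varepsilon/2$. The map $(t,y)\mapsto\Psi_t^{-1}(y)$ is Lipschitz on compact sets. Hence there is a $\Lambda$ such that $\operatorname{Lip}(g)<L$ and $g(0)\in B$ imply $\operatorname{Lip}(z)\le\Lambda$.

For $\kappa>0$, take a finite $(\kappa/\Lambda)$-net $\Sigma_\kappa$ of $\Sigma$ and define
$$q=\Big(1-\kappa^{-1}\min_c\max_{t\in\Sigma_\kappa}|z(t)+z(-t)-2c|\Big)_+,$$
where $c$ ranges over the $r^{-d}$ centers. This is a continuous function of finitely many $Y_t$.

For $g_r$, we have $q=1$. For $\Phi$, the map $z$ is a uniformly distributed constant, so $\mathbb Eq\le\varepsilon$ when $\kappa$ is small. Mixtures of these two mechanisms belong to $\mathcal M(L,\delta)$, and their values cover $[\varepsilon,1]$.

For a member of $\mathcal I(L,\delta)$, the process $z$ satisfies the hypotheses of Lemma 2. If $q>0$ and $\operatorname{Lip}(z)\le\Lambda$, then $|z(t)+z(-t)-2c|\le3\kappa$ on all of $\Sigma$ for some center $c$. Therefore
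$$\mathbb Eq\le\delta+\frac\varepsilon2+r^{-d}\sqrt{3C_d\,\kappa(3\kappa+\Lambda)^{d-1}}.$$
This is at most $\delta+\varepsilon$ when $\kappa$ is small. ∎

### 5.3 Fewer Parents than Outcomes, An Impossibility Result

We now build flows that imitate a given mechanism. The intermediate objects are weighted families of disjoint surfaces.

**Definition 4** (Packing). A *packing* $(A,w,F)$ consists of a compact set of labels $A\subset\mathbb R^d$, a continuous weight $w\ge0$ on $A$, and a smooth map $F_t(x)\in\mathbb R^d$ defined near $\mathcal T\times A$ in $\mathbb R^m\times\mathbb R^d$. For each $t\in\mathcal T$, the map $F_t$ is injective on $A$ and has invertible Jacobian there.

The packing has *mass* $\int_Aw$, and its *surfaces* are the maps $t\mapsto F_t(x)$. It *lies under* a function $\rho$ if
$$w(x)\le\rho(t,F_t(x))\,|\det DF_t(x)|\qquad\text{on }\mathcal T\times A.$$

By compactness, $(t,x)\mapsto(t,F_t(x))$ is a diffeomorphism onto its image on a neighborhood of $\mathcal T\times A$.

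We will insert groups of units into a packing one at a time. The first lemma makes the new group move relative to the old ones whenever the parents change.

**Lemma 5** (Corrugation). Let $m<d$, let $C\subset\mathbb R^d$ be a closed cube, and let $g:\mathbb R^m\to\mathbb R^d$ be smooth with slope less than $L$ on $\mathcal T$. Let $V_1,\dots,V_m:\mathbb R^m\times\mathbb R^d\to\mathbb R^d$ be smooth with $|V_j|<L$. For every $\varepsilon>0$ there is a smooth $G_t(a)$ such that:

1. $|G_t(a)-g(t)-a|<\varepsilon$ and $\|DG_t-I\|<\varepsilon$ everywhere;
2. on $\mathcal T\times C$, all $|\partial_jG|<L$, and the vectors $W_j=\partial_jG-V_j(t,G)$ are linearly independent.

**Proof.** Start from $G_t(a)=g(t)+a$ and treat $j=1,\dots,m$ in turn. Suppose that all $|\partial_iG|<L$, and that $W_1,\dots,W_{j-1}$ are independent, on $\mathcal T\times C$. These conditions then hold on an open box $\Pi\supset\mathcal T\times C$. Put
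$$\Omega_{t,a}=\{v:|v|<L\}\setminus\big(V_j(t,G)+\operatorname{span}(W_1,\dots,W_{j-1})\big).$$
These are the fibers of an open set. The removed subspace has dimension $j-1\le d-2$. Hence each fiber is connected, and its convex hull is the whole ball.

Vector bundles over a box are trivial, so there is a smooth unit vector $n$ orthogonal to $W_1,\dots,W_{j-1}$. The point $\beta=V_j+\frac{L^2-|V_j|^2}{4L}n$ belongs to $\Omega_{t,a}$. The loop lemma gives loops $\gamma(t,a,s)\in\Omega_{t,a}$ with mean $\partial_jG_t(a)$.

Take a cutoff $\zeta$ compactly supported in $\Pi$ and equal to 1 near $\mathcal T\times C$. Replace $G$ by
$$G_t(a)+\frac{\zeta(t,a)}{\nu}\int_0^{\nu t_j}\big(\gamma(t,a,s)-\partial_jG_t(a)\big)\,ds .$$
The integral is periodic in its upper limit. Thus $G$ and all its first derivatives except $\partial_jG$ change by $O(1/\nu)$. On $\mathcal T\times C$, the new $\partial_jG$ is $\gamma(t,a,\nu t_j)+O(1/\nu)$. By compactness, for large $\nu$ the slope bounds persist and $W_1,\dots,W_j$ are independent. ∎

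The next lemma lets the two groups pass each other in thin alternating layers. It is stated in coordinates in which the new group is at rest.

**Lemma 6** (Interleaving). Let $m<d$, and let $\rho,\sigma$ be smooth and positive on $\mathbb R^m\times\mathbb R^d$. Let $(A,w,H)$ be a packing under $\rho$. Let $C$ be a closed cube disjoint from $A$, carrying a continuous weight $w\ge0$ with $w(a)\le\sigma(t,a)$ on $\mathcal T\times C$. Suppose that
$$\partial_jH_t(x)=X_j(t,H_t(x))\quad\text{near }\mathcal T\times A,$$
where the smooth fields $X_1,\dots,X_m$ are linearly independent on $\mathcal T\times C$.

For every $\varepsilon>0$ there is a packing $(A'\cup C',w,H')$ under $(1+\varepsilon)(\rho+\sigma)$, with $A'\subset A$ and $C'\subset C$, that omits mass less than $\varepsilon$. In $C^1(\mathcal T)$, the surface of $x\in A'$ is within $\varepsilon$ of its old surface, and the surface of $a\in C'$ is within $\varepsilon$ of the constant $a$.

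**Proof.** Let $X$ be the matrix with columns $X_j$. Since $m<d$, on an open box containing $\mathcal T\times C$ we can choose smooth orthogonal matrices $Q(t,a)$ whose last column $n(t,a)$ satisfies $n^\top X=0$.

*A height that is constant along old surfaces.* Consider the compact set
$$K=\{(t,a,a):t\in\mathcal T,\ a\in C\cap H_t(A)\}.$$
For $(t,z,a)$ near $K$, put $x=H_t^{-1}(z)$ and consider the equation in $s\in\mathbb R^m$
$$X(s,a)^\top\big(H_s(x)-a\big)=0. \tag{4}$$
When $z=a$, it has the solution $s=t$, at which its $s$-derivative is the invertible matrix $X^\top X$. The implicit function theorem gives a unique solution near $t$, smooth on a neighborhood $\mathcal O$ of $K$. With this $s$, define
$$\phi(t,z,a)=n(s,a)\cdot\big(H_s(x)-a\big).$$
Equation (4) involves $(t,z)$ only through $x$. By uniqueness,
$$\phi(t,H_t(x),a)\ \text{ is locally independent of }t. \tag{5}$$
At $z=a$ we have $\phi=0$ and $\nabla_z\phi=n(t,a)$, because $n^\top X=0$. Shrink $\mathcal O$ so that $\phi$ has bounded derivatives up to order two.

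*Scales.* Fix a small $\alpha>0$. Choose finitely many disjoint closed balls inside the open unit cube, with total volume at least $1-\alpha$. Divide $C$ into cubes of side $R$ and put a scaled copy of this arrangement in each. All radii are then comparable to $R$. Set
$$h=R^{3/2},\qquad\kappa=R^{1/4}.$$
We let $R\to0$. All implied constants are uniform over the balls and over $t\in\mathcal T$.

Consider one ball $B=B(a,r)$. Write $n=n(t,a)$, and let $\theta$ be the value of $\rho/(\rho+\sigma)$ at $(t,a)$. This is bounded away from 0 and 1. Take a cutoff $0\le\chi\le1$ supported inside $B$, equal to 1 on $B(a,(1-\alpha)r)$, with $|\nabla\chi|=O(1/R)$.

For small $R$, whenever $B$ meets $H_t(A)$, all the points $(t,z,a)$ with $z\in B$ lie in $\mathcal O$. On such a ball,
$$\phi=n\cdot(z-a)+O(R^2),\qquad\nabla_z\phi=n+O(R). \tag{6}$$

*Old units.* Write $\{\cdot\}$ for the fractional part. Move each old point $z=H_t(x)\in B$ to
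$$S_t(z)=z-(1-\theta)\,h\,\chi(z)\,\{\phi/h\}\,n,$$
and leave points outside the balls fixed. This defines $H'_t(x)$.

The map $S_t$ moves points along chords of $B$ parallel to $n$. By (6), along each chord it has derivative at least $\theta-O(R^{1/2})$, apart from finitely many upward jumps. It is the identity near the ends of the chord. Hence $S_t$ maps $B$ injectively into itself. Off the jumps, its Jacobian determinant equals its derivative along the chord.

Discard every label $x$ for which $\phi(t,H_t(x),a)\in h\mathbb Z$ for some $t\in\mathcal T$ and some ball containing $H_t(x)$. By (5) and (6), locally this condition does not involve $t$ and defines hypersurfaces in $x$. By compactness, the discarded labels form a null set. Choose a compact set $A'$ of the remaining labels with nearly full mass.

The map $H'$ is smooth near $\mathcal T\times A'$, and $|H'-H|\le h$. By (5), the factor $\{\phi/h\}$ has zero derivative along each retained surface. Consequently
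$$|\partial_j(H'-H)|=O(h/R)=O(R^{1/2}).$$

*New units.* Retain the labels $a+b$ with $|b|\le(1-2\alpha)r$ and $b_d\notin h\mathbb Z$. Define
$$H'_t(a+b)=a+Q(t,a)\Big(b_1,\dots,b_{d-1},\ h\lfloor b_d/h\rfloor+h(\theta+\kappa)+h(1-\theta-2\kappa)\{b_d/h\}\Big).$$
This map is injective, with absolute Jacobian determinant $1-\theta-2\kappa$. Its image lies in $B(a,(1-2\alpha)r+h)$. Its surfaces are within $O(R)$ of their labels in $C^1(\mathcal T)$. Choose a compact set $C'$ of retained labels that omits mass $O(\alpha)$.

*Disjointness.* Every new point $y$ in $B$ satisfies
$$n\cdot(y-a)/h\in\mathbb Z+[\theta+\kappa,\,1-\kappa].$$
Suppose that $y$ also equals an old point $S_t(z)$. Then $|z-a|\le(1-2\alpha)r+2h$, so $\chi(z)=1$ for small $R$. By (6),
$$n\cdot(y-a)/h=\lfloor\phi/h\rfloor+\theta\{\phi/h\}+O(R^{1/2}).$$
This is within $O(R^{1/2})$ of $\mathbb Z+[0,\theta]$, which is impossible for small $R$ because $\kappa=R^{1/4}$. Thus $H'$ is a packing.

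*Density.* Inside $B$, the ratio $w/|\det DH'_t|$ is at most $(1+o(1))\rho(t,a)/\theta$ for old units. It is at most $(1+o(1))\sigma(t,a)/(1-\theta)$ for new units. Both bounds equal $(1+o(1))(\rho+\sigma)$ at the unit's new position. Outside the balls the old bound holds. Taking first $\alpha$ and then $R$ small proves the lemma. ∎

**Theorem 7** (Imitation by flows). Let $m<d$, let $f$ be any mechanism that fits the data, and let $\varepsilon>0$. There is a flow $\hat f$ that fits the data exactly, and a coupling of their response surfaces $g$ and $\hat g$, such that with probability greater than $1-\varepsilon$,
$$\sup_t|\hat g(t)-g(t)|<\varepsilon\qquad\text{and}\qquad\operatorname{Lip}(\hat g)\le\operatorname{Lip}(g)+\varepsilon .$$

**Proof.** We take $\varepsilon<1/10$ and prove the statement with $8\varepsilon$ in its place.

*Step 1: finitely many groups.* Let $\mu$ be the law of $g$. Choose a compact set $\mathcal K$ of continuous surfaces with $\mu(\mathcal K)>1-\varepsilon$. Let $B$ be a closed ball containing every point within distance 1 of their values.

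Choose a smooth probability density $\eta$ supported in a centered cube $C_0$ of diameter less than $\varepsilon$. Take $C_0$ so small that, on $\mathcal T\times B$,
$$\int_{\mathcal K}\eta(y-g(t))\,d\mu(g)\le(p_t*\eta)(y)\le(1+\varepsilon)p_t(y).$$

Partition $\mathcal K$, up to a null set, into finitely many Borel sets $\mathcal K_i$ of small diameter and masses $\mu_i>0$. In each, pick a surface whose slope is at most $\varepsilon$ plus the infimum of the slopes in that set. Extend it to $\mathbb R^m$ by projection onto $\mathcal T$, and mollify it to obtain a smooth $g_i$. Neither operation increases its slope. Put $L_i=\operatorname{Lip}(g_i)+\varepsilon$ and
$$\sigma_i(t,y)=\mu_i\Big(\eta(y-g_i(t))+\varepsilon\min_{\mathcal T\times B}p\Big).$$
If the partition and mollification are fine enough, then $\sum_i\sigma_i\le(1+3\varepsilon)p$ on $\mathcal T\times B$, and
$$\sup_t|g-g_i|<\varepsilon,\qquad L_i\le\operatorname{Lip}(g)+2\varepsilon\qquad\text{for all }g\in\mathcal K_i. \tag{7}$$

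Order the groups so that $L_1\le L_2\le\cdots$. Choose disjoint label cubes $C_i=a_i+C_0$, with weights $w(a)=\mu_i\eta(a-a_i)$. The surfaces $g_i(t)+a-a_i$, for $a\in C_i$, form a packing under $\sigma_i$.

*Step 2: one packing.* We construct inductively a packing $F$ with labels in $C_1\cup\dots\cup C_i$ such that:

- it omits mass less than $\varepsilon$;
- it lies under $(1+\varepsilon')\sum_{k\le i}\sigma_k$ for some $0<\varepsilon'<\varepsilon$;
- surfaces with labels in $C_k$ have slope less than $L_k$ and uniform distance less than $\varepsilon$ from $g_k$.

The first group satisfies these conditions. Suppose they hold for $i-1$, and call the label set $A$. All old slopes are less than $L_i$. We may therefore write $\partial_jF=V_j(t,F)$ near $\mathcal T\times A$, and use a cutoff to extend $V_j$ globally with $|V_j|<L_i$.

Apply Lemma 5 to $g_i-a_i$ and $C_i$. With a small tolerance, each resulting $G_t$ is a diffeomorphism of $\mathbb R^d$. Set $H_t=G_t^{-1}\circ F_t$. The chain rule gives $\partial_jH=X_j(t,H)$, where $X_j=-(DG_t)^{-1}W_j$. These fields are independent on $\mathcal T\times C_i$. Put
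$$\rho=(1+\varepsilon')\sum_{k<i}\sigma_k(t,G_t)\,|\det DG_t|,\qquad\sigma=(1+\varepsilon')\,\sigma_i(t,G_t)\,|\det DG_t| .$$
Then $H$ lies under $\rho$. If the tolerance in Lemma 5 is small enough, also $w\le\sigma$ on $\mathcal T\times C_i$.

Apply Lemma 6 and take $G_t\circ H'_t$ as the new packing. By compactness, all the strict inequalities above have a margin. A small enough tolerance in Lemma 6 therefore completes the induction.

All surfaces of the final packing stay in $B$. Multiply its weight by $1-5\varepsilon$. We obtain a packing $(A,w,F)$ of mass greater than $1-7\varepsilon$ that lies under $(1-\varepsilon)p$.

*Step 3: ellipsoids of constant volume.* Now put $H_t=\Psi_t^{-1}\circ F_t$, so that $w\le(1-\varepsilon)|\det DH_t|$. By Vitali's theorem, choose finitely many disjoint closed balls $B_l$, with centers $x_l\in A$ and radii $r_l\le r$, that cover all but $\varepsilon$ of the mass. Keep those with mass $w_l=\int_{A\cap B_l}w>0$. For small $r$, each meets only one $C_i$, and $H_t$ is an embedding near their union.

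Define affine maps
$$M_{l,t}(x)=H_t(x_l)+\lambda_l(t)\,DH_t(x_l)(x-x_l),$$
where $\lambda_l(t)>0$ is chosen so that $M_{l,t}(B_l)$ has volume $w_l$. For small $r$, we have $\lambda_l\le\lambda_0=(1-\varepsilon/2)^{1/d}<1$. The derivatives of $\lambda_l$ are uniformly bounded, since
$$\partial_j\log\lambda_l=-\tfrac1d\,\partial_j\log|\det DH_t(x_l)|.$$
Hence, for $x\in B_l$, the surface $\Psi_t(M_{l,t}(x))$ is within $O(r)$ of $F_t(x_l)$ in $C^1(\mathcal T)$. Moreover,
$$H_t^{-1}(M_{l,t}(x))=x_l+\lambda_l(t)(x-x_l)+O(r_l^2).$$
So for small $r$ there is a cutoff $\zeta_l$ supported inside $B_l$ such that $\zeta_l\circ H_t^{-1}=1$ near $M_{l,t}(B_l)$ for all $t$.

*Step 4: extension to a flow.* This is the usual volume-preserving isotopy extension, with a parameter. Fix $t$, and let $s$ run over $[0,1]$. The motion $s\mapsto M_{l,st}$ has an affine velocity field $b+Jz$. Its determinant is constant, so $\operatorname{tr}J=0$. Put
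$$\beta(z)=\frac b{d-1}+\frac{Jz}d,\qquad\omega^l_{ik}=\beta_iz_k-\beta_kz_i .$$
Direct differentiation gives $\sum_k\partial_{z_k}\omega^l_{ik}=(b+Jz)_i$. Consider the field with components
$$\sum_l\sum_k\partial_{z_k}\big((\zeta_l\circ H_{st}^{-1})\,\omega^l_{ik}\big).$$
It is compactly supported in $(0,1)^d$, and it is divergence free because each $\omega^l$ is antisymmetric. Near each ellipsoid it equals that ellipsoid's velocity.

Its time-one map $\Theta_t$ is therefore a volume-preserving diffeomorphism, smooth in $t$, with $\Theta_t\circ M_{l,0}=M_{l,t}$ on $B_l$. Consequently
$$\hat f(u,t)=\Psi_t\big(\Theta_t(\mathsf N(u))\big)$$
is a flow that fits the data exactly.

Let $E_i$ be the event that $\mathsf N(U)\in M_{l,0}(B_l)$ for some $l$ with $x_l\in C_i$. These events are disjoint, with $\mathbb P(E_i)\le\mu_i$ and $\sum_i\mathbb P(E_i)>1-8\varepsilon$. For small $r$, on $E_i$ we have $\operatorname{Lip}(\hat g)<L_i$ and $\sup_t|\hat g-g_i|<\varepsilon$. Couple the mechanisms so that $g\in\mathcal K_i$ on $E_i$. The result follows from (7). ∎

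**Corollary 8.** If $m<d$, every query has the same sharp bounds over $\mathcal M(L,\delta)$, $\mathcal I(L,\delta)$ and $\mathcal F(L,\delta)$.

**Proof.** Let $f\in\mathcal M(L,\delta)$. For small $\varepsilon$, we have $\mathbb P(\operatorname{Lip}(g)<L-\varepsilon)>1-\delta+\varepsilon$. The flow from Theorem 7 then belongs to $\mathcal F(L,\delta)$. As $\varepsilon\to0$, its response surface converges in law to that of $f$, so every query converges. ∎

By Theorem 3, the conclusion of Theorem 7 fails for every data distribution in our setting when $m\ge d$. The range $m<d$ is therefore exact.

## 6 Consequences for the Two-Step Method

Let the factual and counterfactual treatments $(T,T')$ have any joint distribution, independent of $U$, with $\mathbb E|Y_{T'}|^2<\infty$. If $f$ is the true mechanism, the counterfactual error of the first model is
$$\mathcal E(f)=\mathbb E\big|f(U,T')-\Phi_{T'}\big(\Phi_T^{-1}(f(U,T))\big)\big|^2 .$$
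With an exact fit and ideal optimization, the second step computes the supremum of $\mathcal E$ over the assumed class.

**Theorem 9.**

1. If $m<d$, the supremum of $\mathcal E$ is the same over $\mathcal M(L,\delta)$, $\mathcal I(L,\delta)$ and $\mathcal F(L,\delta)$.
2. In the example of Section 4, fix $\delta$ and any $L$ large enough that (2) belongs to $\mathcal M(L,\delta)$. The supremum over $\mathcal M(L,\delta)$ is $4d$. The supremum over $\mathcal I(L,\delta)$ is $4d$ if and only if $m<d$.

**Proof.** For part 1, approximate $f$ as in Corollary 8. The pair consisting of the true and predicted counterfactuals converges in law. Under every mechanism that fits the data, each member of this pair has the fixed law of $Y_{T'}$. Their squared distance is therefore uniformly integrable, so $\mathcal E$ converges.

For part 2, equations (1) and (2) and part 1 settle everything except the strict inequality for $m\ge d$. Let $f\in\mathcal I(L,\delta)$. Apply Lemma 2 with $z=g$, $c=0$ and $\Lambda=L$. Choose $\kappa$, independently of $f$, so that $\mathbb P(g\in E)\le(1-\delta)/2$.

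With probability at least $(1-\delta)/2$, the surface $g$ then has slope less than $L$ and satisfies $|g(t)+g(-t)|>\kappa$ at some $t\in\Sigma$. This quantity exceeds $\kappa/2$ within distance $\kappa/(4L)$ of $t$. The treatment $T$ falls in each such neighborhood with probability at least some $c_1>0$, which does not depend on $f$. By (1),
$$\mathcal E(f)\le4d-(1-\delta)\,c_1\kappa^2/8 .\qquad∎$$

## 7 Concluding Remarks

Under a slope assumption, bijectivity restricts counterfactuals exactly when there are at least as many continuous parents as outcome dimensions. Scalar outcomes always meet this condition. Images generated from a few attributes do not, and neither do the dimensions $m=1$, $d=2$ of the non-identifiable experiment of Nasr-Esfahany and Kıcıman (2023). For $m<d$, a search over all flows loses nothing, even if the true mechanism is far from invertible. For $m\ge d$, it can understate the error when bijectivity is false.

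The results have three limits. They concern smooth positive densities on $\mathbb R^d$ and parents in a box. The imitating flows have no uniform bound on their derivatives in $u$, so a fixed architecture may still restrict counterfactuals. Finally, Theorem 7 does not control the slopes of an arbitrarily small fraction of units. We do not know whether flows give the same bounds for all $m<d$ when $\delta=0$, or when the mean squared slope is bounded instead.

## References

- L. Ambrosio and A. Figalli (2009). Geodesics in the space of measure-preserving maps and plans. *Arch. Ration. Mech. Anal.* 194.
- K. Borsuk (1933). Drei Sätze über die $n$-dimensionale euklidische Sphäre. *Fund. Math.* 20.
- M. Braun, A. Daoud and J. M. Peña (2026). Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948.
- Y. Brenier and W. Gangbo (2003). $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. Partial Differential Equations* 16.
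- L. De Lara (2025). Canonical representations of Markovian structural causal models: A framework for counterfactual reasoning. arXiv:2507.16370.
- E. Dupont, A. Doucet and Y. W. Teh (2019). Augmented neural ODEs. *NeurIPS*.
- M. Gromov (1986). *Partial Differential Relations*. Springer.
- W. Kim, K. Kwon, S. Kwon and S. Lee (2018). The identification power of smoothness assumptions in models with counterfactual outcomes. *Quantitative Economics* 9.
- C. Lu et al. (2020). Sample-efficient reinforcement learning via counterfactual-based data augmentation. arXiv:2012.09092.
- P. Massot, F. van Doorn and O. Nash (2023). Formalising the h-principle and sphere eversion. *CPP*. arXiv:2210.07746.
- V. Melnychuk, D. Frauen and S. Feuerriegel (2023). Partial counterfactual identification of continuous outcomes with a curvature sensitivity model. *NeurIPS*.
- A. Nasr-Esfahany, M. Alizadeh and D. Shah (2023). Counterfactual identifiability of bijective causal models. *ICML*.
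- A. Nasr-Esfahany and E. Kıcıman (2023). Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031.
- F. De Sousa Ribeiro, A. Santhirasekaram and B. Glocker (2025). Counterfactual identifiability via dynamic optimal transport. arXiv:2510.08294.
- A. Shnirelman (1994). Generalized fluid flows, their approximation and applications. *Geom. Funct. Anal.* 4.
- L. Tartar (1979). Compensated compactness and applications to partial differential equations. In *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV*.
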